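\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{conj}{Conjecture}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tY}{\mathcal Y}
\newcommand{\tE}{\mathcal E}
\newcommand{\tB}{\mathcal B}
\newcommand{\tF}{\mathcal F}
\newcommand{\tX}{\mathcal X}
\newcommand{\tZ}{\mathcal Z}
\newcommand{\tW}{\mathcal W}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Split}{Split}

\title{Quasi-analyticity and computational rates\\ in high rank tensor estimation}
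\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Wang showed that analytic latent variable tensors of order $m$ and dimension $d$ can be estimated with squared error about $d$, whereas polynomial-time methods incur about $d^{m/2}$ under a planted clique conjecture. Their hard instance changes with $d$. We determine which smoothness classes contain a single latent function that sustains a gap as $d$ grows. Let the latent vectors be uniform on cubes, and let the function lie in a regular Denjoy--Carleman class in each mode. If $q$ of these $m$ classes are not quasi-analytic, then at unit noise level the polynomial-time error of the hardest fixed function has exponent exactly $\max(1,q/2)$. The statistical exponent is $1$. Thus a gap exists if and only if at least three modes fail to be quasi-analytic. The upper bound is unconditional, requires no knowledge of the function or its class, and allows heteroskedastic noise. The lower bound holds for Gaussian and Bernoulli data, and assumes the partite hypergraphic planted clique conjecture for non-uniform tests. Under the same conjecture we find the exponent for Gaussian noise of variance $d^\alpha$, for every $\alpha\ge0$ other than $m/2$.
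\end{abstract}

\section{Introduction}

A latent variable tensor has entries $f(a^{(1)}_{i_1},\dots,a^{(m)}_{i_m})$, where neither the function $f$ nor the vectors $a^{(k)}_i$ are observed. Such tensors describe hypergraphs, multiway measurements and nonlinear factor models, and they usually have full rank. Lee and Wang \cite{LW} proved that for analytic $f$ they are close to tensors of polylogarithmic rank. They deduced that the minimax squared error for a $d\times\dots\times d$ tensor is $d$ up to logarithms. They also showed that the best polynomial-time error has exponent $m/2$, assuming that hypergraphic planted clique (HPC) detection is hard.

Their lower bound chooses a new hard model for each $d$. In a generative model, such as a hypergraphon or the random design discussed at the end of \cite{LW}, there is one function $f$, and increasing $d$ means observing more individuals. It is natural to ask whether the gap is a property of such a model.

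The spectrum suggests that it is. The unfoldings of a high rank tensor typically have singular values at every scale. For every $d$, some have squares between $d$ and $d^{m/2}$, and an isolated component of that size is statistically visible but conjecturally hard to find. We show that the answer depends instead on whether functions in the class are determined by their Taylor series at a point. This property is called quasi-analyticity.

\subsection{Our contributions}

We assign to each mode a regular Denjoy--Carleman class, defined in Section~\ref{sec:model}. These classes range from the analytic functions to the Gevrey classes and beyond. Let $q$ be the number of modes whose class is not quasi-analytic. Take uniform latent vectors and Gaussian noise of variance $d^\alpha$, with $\alpha\ge0$. Under the partite HPC conjecture (Conjecture~\ref{conj}), the squared error of the hardest fixed function has the exponents
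\begin{equation}\label{eq:main}
e_{\rm stat}=\min(\alpha+1,m),\qquad
e_{\rm comp}=\begin{cases}\alpha+\max(1,q/2),&\alpha<m/2,\\ m,&\alpha>m/2.\end{cases}
\end{equation}
Table~\ref{tab} compares this result with \cite{LW}.

\begin{table}[h]
\centering\small
\caption{Mean square error (MSE) at unit noise level, ignoring factors $d^\varepsilon$. LSE and DSE are the least-square and double-projection estimators of \cite{LW}. CSE is our clustered spectral estimator.}\label{tab}
\begin{tabular}{l|ccc}
&LSE&DSE&CSE\\\hline
Latent function&analytic, may vary with $d$&analytic, may vary with $d$&smooth, fixed\\
Latent vectors&arbitrary&arbitrary&spread over the cube\\
MSE&$d^{-(m-1)}$&$d^{-m/2}$&$d^{-m+\max(1,q/2)}$\\
Polynomial time&no&yes&yes
\end{tabular}
\end{table}

First, we show that in a quasi-analytic mode the strong components of a fixed function locate the weak ones. Suppose that the latent vectors are spread over their cubes and that a partition of the slices has polynomially small relative error. Then averaging over its cells retains a constant fraction of every singular vector above a negligible level (Theorem~\ref{thm:see}).

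Second, we give a polynomial-time estimator that attains $e_{\rm comp}$, up to any $\varepsilon>0$, for $\alpha<m/2$ (Theorem~\ref{thm:upper}). It does not know $f$, the latent dimensions, or which modes are quasi-analytic. For a fixed smooth function of order three with spread latent vectors, one analytic mode already removes the gap. The guarantee allows independent sub-Gaussian noise with unequal variances. For spread designs, this answers the question in \cite{LW} about heteroskedastic and binary data.

Third, for every choice of classes with $q\ge3$, we construct one function that is hard for all large $d$ and every $\alpha<m/2$, under Conjecture~\ref{conj} (Theorem~\ref{thm:lower}). It remains hard when it is known to the estimator. Its tensors have logarithmic approximate rank, so low rank approximability does not decide whether there is a gap.

Finally, \eqref{eq:main} exhibits a discontinuous transition whenever $q<m$. For $q\le2$, the polynomial-time exponent passes directly from the statistically optimal value to the trivial value at $\alpha=m/2$.

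\subsection{Related work}

\paragraph{Low-rank based tensor models} Spectral methods attain the statistical rate when the smallest squared singular value exceeds $d^{m/2}$ \cite{ZX}. The rank-adaptive bounds of \cite{Kumar} require a singular value gap of the corresponding size. Without a gap, double projection has error about $d^{m/2}$ \cite{HLWZ,LW}. We borrow double projection, and its combination with $k$-means, from those papers. Side information and observed covariates are known to lower the spectral threshold \cite{MR,CXCF}. Our estimator extracts its side information from the tensor itself. Discarding the diagonal of a Gram matrix is a standard response to heteroskedastic noise \cite{ZCW,ZC}.

\paragraph{Graphon and hypergraphon} Analytic latent variable matrices are treated in \cite{Xu,UT}, and least squares for hypergraphons in \cite{Bala}. Efficient methods that use the latent geometry include sorting under a monotonicity assumption \cite{LW21} and local principal components for nonlinear factor models \cite{Feng}. We assume neither monotonicity nor identifiability of the latent vectors.

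\paragraph{The statistical-computational gap in tensor problems} The lower bounds of \cite{ZX,LZ,BB,LW} and the low-degree bounds of \cite{FS} concern signals whose strength or sparsity is tuned to $d$. We use the reduction of Brennan and Bresler \cite{BB} from partite HPC to tensor PCA. Placing hard instances of many scales inside one function is a classical route to individual lower bounds \cite{AGK}. Near the quasi-analytic boundary, compactly supported bumps take up too much room for this, and our construction uses overlapping ones.

\paragraph{Quasi-analytic classes} We use the \L ojasiewicz inequality for these classes \cite{RSW,BM} and the classical construction of smooth bumps by infinite convolution \cite[Section 1.3]{Hor}.

\subsection{Notation and organization}

We write $\Theta_k$, $Y_k$ and $E_k$ for the $d\times d^{m-1}$ unfoldings of $\Theta$, $\tY$ and $\tE$ along mode $k$. For $T\subset[m]$, the tensor $\Theta\times_TP$ is obtained by applying the matrix $P_k$ in each mode $k\in T$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Balls, distances and Lipschitz constants in latent space refer to $\|\cdot\|_\infty$. Constants $c,C>0$ do not depend on $d$. An event holds \emph{with high probability} if its probability is at least $1-e^{-c\sqrt d}$ for all large $d$. We describe algorithms in real arithmetic with Gaussian sampling; see \cite{MW} for the usual discretization.

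Section~\ref{sec:model} gives the model and the structural theorem. Sections~\ref{sec:stat} and~\ref{sec:comp} give the statistical and computational rates. Proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:disc} discusses limitations. Two concentration lemmas are in the Appendix.

\section{A latent variable model with a fixed latent function}\label{sec:model}

\subsection{Model formulation}

Fix $m\ge3$ and latent dimensions $s_1,\dots,s_m\ge1$. We observe
\[
\tY=\Theta+\tE,\qquad \Theta(i_1,\dots,i_m)=f(a^{(1)}_{i_1},\dots,a^{(m)}_{i_m}),\qquad i_1,\dots,i_m\in[d],
\]
where $a_i^{(k)}\in\tX_k=[-1,1]^{s_k}$. The function $f$ is $C^\infty$ on $\Omega=\prod_k(-2,2)^{s_k}$ and does not depend on $d$.

\begin{itemize}
\item \emph{Noise.} Given the latent vectors, the entries of $\tE$ are independent and centered, and each satisfies $\E e^{t\tE(i_1,\dots,i_m)}\le e^{t^2\sigma^2/2}$ for all $t$. Here $\sigma^2=d^\alpha$ with $\alpha\ge0$ fixed. In the \emph{Gaussian model} the entries are $N(0,\sigma^2)$. In the \emph{Bernoulli model}, $0\le f\le1$, the data are binary with mean $\Theta$, and $\alpha=0$.

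\item \emph{Design.} For $\beta\ge1$, the design is \emph{$\beta$-spread} if, in each mode $k$, every ball with center in $\tX_k$ and radius $t\in[d^{-1/\beta},1/2]$ contains at least $t^\beta d$ latent vectors. In the \emph{uniform design}, all latent vectors are independent and uniform on their cubes. For some $\beta$, this design is $\beta$-spread with high probability, as is any i.i.d.\ design with densities bounded below (Lemma~\ref{lem:spread}).

\item \emph{Smoothness.} A \emph{regular weight sequence} $M=(M_n)_{n\ge0}$ has $1=M_0\le M_1$, with $M_n/n!$ log-convex. Given such sequences $M^{(1)},\dots,M^{(m)}$, let $\tF$ be the class of $f$ for which there is an $A$ with
\begin{equation}\label{eq:class}
\sup_\Omega\big|\partial_{x_1}^{\mathbf n_1}\cdots\partial_{x_m}^{\mathbf n_m}f\big|\le A\prod_{k=1}^m A^{|\mathbf n_k|}M^{(k)}_{|\mathbf n_k|}\quad\text{for all multi-indices }\mathbf n_1,\dots,\mathbf n_m.
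\end{equation}
\end{itemize}

A weight sequence is \emph{quasi-analytic} if $\sum_{n\ge1}M_{n-1}/M_n=\infty$. By the Denjoy--Carleman theorem, this holds exactly when no nonzero function of the class has all derivatives zero at a point. We set
\[
q=\#\{k\in[m]:M^{(k)}\text{ is not quasi-analytic}\}.
\]

\begin{example}[Analytic models]
The sequence $M_n=n!$ is quasi-analytic. The resulting class contains the CP and Tucker models, their compositions with links that are analytic on $\R$, and the three simulation models of \cite{LW}.
\end{example}

\begin{example}[Gevrey models]
The sequence $M_n=(n!)^{1+\gamma}$ is not quasi-analytic for any $\gamma>0$.
\end{example}

\begin{example}[Models near the boundary]
For $\gamma\ge0$, the sequence $M_n=n!\prod_{i\le n}\log^\gamma(e+i)$ is quasi-analytic exactly when $\gamma\le1$. If it is used in every mode and $\alpha=0$, then $e_{\rm comp}$ in \eqref{eq:main} jumps from $1$ to $m/2$ as $\gamma$ passes $1$.
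\end{example}

Under the uniform design, define
\[
e_{\rm stat}=\sup_{f\in\tF}\ \inf_{\hat\Theta}\ \limsup_{d\to\infty}\frac{\log\E\|\hat\Theta-\Theta\|_F^2}{\log d}.
\]
Define $e_{\rm comp}$ in the same way, with the infimum restricted to randomized polynomial-time estimators. The function is chosen before $d$ tends to infinity.

\subsection{The first main result: coarse clusters retain weak components}

When discussing mode $k$, we write $f(x,y)$ with $x\in\tX_k$ and $y\in\tX_{-k}=\prod_{l\ne k}\tX_l$. Define
\[
\rho_k(x,x')=\sup_{y\in\tX_{-k}}|f(x,y)-f(x',y)|,\qquad \tZ_k=\{(x,x')\in\tX_k^2:\rho_k(x,x')=0\}.
\]
The pairs in $\tZ_k$ are \emph{twins}, which no data can distinguish. Mode $k$ is \emph{tame} if there are $C>0$ and $\theta\in(0,1]$ such that
\begin{equation}\label{eq:tame}
\dist\big((x,x'),\tZ_k\big)\le C\rho_k(x,x')^\theta\quad\text{for all }x,x'\in\tX_k.
\end{equation}
In a tame mode, two points with nearly equal slices are close to a pair of twins. They need not be close to each other.

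\begin{prop}[Quasi-analytic modes are tame]\label{prop:tame}
Suppose that $\sup_\Omega|\partial_{x_k}^{\mathbf n}f|\le A^{|\mathbf n|+1}M_{|\mathbf n|}$ for all $\mathbf n$, where $M$ is a regular quasi-analytic weight sequence. Then mode $k$ is tame.
\end{prop}

The \emph{averaging projection} of a partition of $[d]$ replaces each coordinate of a vector by the mean over its cell.

\begin{thm}[Coarse clusters retain weak components]\label{thm:see}
Let $f$ be smooth with mode $k$ tame, and fix $\beta\ge1$ and $c>0$. For all large $d$, every $\beta$-spread design and every averaging projection $P$ with $\|(I-P)\Theta_k\|_F^2\le d^{m-c}$ satisfy
\[
\|(I-P)\Theta_kw\|\le\tfrac12\|\Theta_kw\|+d^{-m}\|w\|\quad\text{for all }w\in\R^{d^{m-1}}.
\]
\end{thm}

The hypothesis allows an error much larger than the components that cause the computational gap. Nevertheless, every unit left singular vector $u$ of $\Theta_k$ with singular value at least $4d^{-m}$ has $\|Pu\|\ge1/4$. A tame mode can therefore be compressed to $d^\varepsilon$ coordinates, which removes most of the noise and keeps a constant fraction of each such component.

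\section{Statistically optimal rate via least-square estimation}\label{sec:stat}

The statistical exponent does not depend on the weight sequences. The following benchmark uses the arguments of \cite{LW}.

\begin{thm}[Statistical bounds]\label{thm:stat}
Consider the uniform design in the Gaussian or Bernoulli model. For every smooth $f$ and $\varepsilon\in(0,1)$, least squares over tensors of Tucker rank at most $\lceil d^{\varepsilon/(2m)}\rceil$ in each mode has risk at most $\sigma^2d^{1+\varepsilon}$ for large $d$. There is an affine $f$ for which every estimator has risk at least $c\min(\sigma^2d,d^m)$.
\end{thm}

\section{Computationally optimal rate via clustered spectral estimation}\label{sec:comp}

\subsection{Partite hypergraphic planted clique detection}

Divide $n=\tau\ell$ vertices into $\tau$ known groups of size $\ell$. Under $H_0$, each set of $p$ vertices is a hyperedge independently with probability $1/2$. Under $H_1$, one vertex is also chosen uniformly from each group, and all hyperedges among the chosen vertices are added.

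\begin{conj}[Partite HPC conjecture]\label{conj}
Fix $p\ge3$ and $\gamma>0$. Along any sequence of sizes with $n\to\infty$ and $\tau\le n^{1/2-\gamma}$, every randomized polynomial-time test with polynomial-size advice satisfies
\[
\liminf\big\{\Prob_{H_0}(\text{reject})+\Prob_{H_1}(\text{accept})\big\}\ge1/2.
\]
\end{conj}

This is the partite conjecture of \cite{BB}, stated for non-uniform tests. We need advice only because an arbitrary weight sequence need not be computable.

\subsection{Computational lower bound under the partite HPC conjecture}

\begin{thm}[Computational lower bound]\label{thm:lower}
Assume Conjecture~\ref{conj} and consider the uniform design.
\begin{enumerate}
\item[(i)] If $q\ge3$, there is an $f_*\in\tF$ with values in $[1/4,3/4]$ that has the following property. In the Bernoulli model, and in the Gaussian model for each $\alpha\in[0,m/2)$, every polynomial-time estimator satisfies
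\[
\E\|\hat\Theta-\Theta\|_F^2\ge\sigma^2d^{q/2-\varepsilon}\quad\text{for every }\varepsilon>0\text{ and all large }d.
\]
\item[(ii)] There is a polynomial $f$ such that, in the Gaussian model with $\alpha>m/2$, every polynomial-time estimator has risk at least $d^{m-\varepsilon}$ for every $\varepsilon>0$ and all large $d$.
\end{enumerate}
\end{thm}

The function $f_*$ is a constant plus a series of rank-one terms. Each term is concentrated on its own pair of intervals $\pm J_j$. The stronger terms are so small on $\pm J_j$ that they do not reveal the signs of the latent variables there.

\subsection{Computational upper bound via the clustered spectral algorithm}

Split $[d]$ into $S_1$ and $S_2$ by independent fair coins, and fix an integer $r$. For a tensor $\tB$ with unfolding $B_k$, take the top $r$ left and top $r$ right singular vectors of the $S_1\times S_2$ block of $B_kB_k^\top$. Let $\Split_k(\tB)$ be the orthogonal projection of $\R^d=\R^{S_1}\oplus\R^{S_2}$ onto their span. This block contains no diagonal entries, so unequal noise variances do not bias it.

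\begin{algorithm}[h]
\caption{Clustered spectral estimation (CSE)}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A data tensor $\tY$ and an integer $r$.
\State Compute the pilot estimate $\tilde\Theta=\tY\times_1\Split_1(\tY)\times_2\cdots\times_m\Split_m(\tY)$.
\State For each $k$, partition the rows of $\tilde\Theta_k$ into at most $r$ cells by a constant-factor approximation to $k$-means \cite{JV}. Let $P_k$ be the averaging projection.
\State For each $T\subset[m]$, set $R^{(T)}_k=P_k$ for $k\in T$ and $R^{(T)}_k=\Split_k(\tY\times_TP)$ for $k\notin T$.
\State For each $k$, let $\Pi_k$ be the orthogonal projection onto the span of all mode-$k$ fibers of the tensors $\tY\times_{[m]\setminus\{k\}}R^{(T)}$, $T\subset[m]$.
\Statex \textbf{Output:} $\hat\Theta^{\rm CSE}=\tY\times_{[m]}\Pi$.
\end{algorithmic}
\end{algorithm}

Every step takes polynomial time. Step 3 tries all sets of modes, so the tame ones need not be known.

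\begin{thm}[Computational upper bound]\label{thm:upper}
Let $f$ be smooth, with at least $m-q$ tame modes. Fix $\beta\ge1$, $\alpha\in[0,m/2)$ and $\varepsilon\in(0,m/2-\alpha)$, and take $r=\lceil d^{\varepsilon/(2m^2)}\rceil$. Uniformly over $\beta$-spread designs and the noise laws of Section~\ref{sec:model}, with high probability,
\[
\|\hat\Theta^{\rm CSE}-\Theta\|_F^2\le\sigma^2d^{\max(1,q/2)+\varepsilon}.
\]
For large $d$, the same bound holds for the risk under the uniform design.
\end{thm}

Combining the preceding results gives the classification.

\begin{thm}[Exact exponents]\label{thm:main}
Assume Conjecture~\ref{conj}. For all regular weight sequences, \eqref{eq:main} holds in the Gaussian model. It holds with $\alpha=0$ in the Bernoulli model, where $\tF$ is restricted to functions with values in $[0,1]$. For $\alpha<m/2$, we have $e_{\rm comp}>e_{\rm stat}$ if and only if $q\ge3$.
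\end{thm}

\begin{cor}[Simple hypergraphons]\label{cor}
Let $f\in\tF$ be symmetric with values in $[0,1]$, and let $q=0$. Draw independent uniform $a_1,\dots,a_n$, and include each $m$-set $\{i_1,\dots,i_m\}$ independently with probability $f(a_{i_1},\dots,a_{i_m})$. For every $\varepsilon>0$, a polynomial-time estimator that does not depend on $f$ estimates these probabilities with total squared error at most $n^{1+\varepsilon}$, with probability tending to one.
\end{cor}

\begin{rmk}[Comparison with the minimax gap]
Theorem~\ref{thm:upper} does not contradict \cite{LW}. If the design is arbitrary, the fixed function $x_1\cdots x_m$ generates their hard instances. If the design is uniform but the amplitude of this function may depend on $d$, Lemma~\ref{lem:reduction} again gives the exponent $m/2$ at unit noise level.
\end{rmk}

\begin{rmk}[Local uniformity]
The constants in Theorem~\ref{thm:upper} depend on $f$ only through \eqref{eq:tame} and bounds on finitely many derivatives. If $\rho_k(x,x')\ge c\|x-x'\|_\infty$, then mode $k$ is tame with common constants throughout a $C^1$ neighborhood of $f$. If this holds in at least $m-q$ modes, the bound is uniform over any $C^\infty$-bounded subset of such a neighborhood.
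\end{rmk}

\begin{rmk}[Log-rank does not decide the gap]
Truncating the series \eqref{eq:fstar} for $f_*$ after $j$ terms gives Tucker rank at most $j+1$ and entrywise error at most $e^{-j}$. This is the decay established in \cite{LW} for analytic functions of scalar latent variables.
\end{rmk}

\section{Proofs}\label{sec:proof}

Throughout this section, $d$ is sufficiently large.

\subsection{Proofs of Proposition~\ref{prop:tame} and Theorem~\ref{thm:see}}

\begin{proof}[Proof of Proposition~\ref{prop:tame}]
We use two published results.
\begin{itemize}
\item Let $M$ be regular and quasi-analytic. Consider all functions that satisfy $|\partial^{\mathbf n}g|\le B^{|\mathbf n|+1}M_{|\mathbf n|}$, for some $B$ and all $\mathbf n$, on a neighborhood of a cube $[-1,1]^N$. Their restrictions to these cubes generate a polynomially bounded o-minimal expansion of the real field \cite[Theorem 1]{RSW}.
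\item In such a structure, let $g,h$ be continuous definable functions on a compact set, with $h=0$ wherever $g=0$. Then $|h|^N\le C|g|$ for some $C,N>0$ \cite[4.14]{DM}.
\end{itemize}
Let $D(x,x')=\int_{\tX_{-k}}(f(x,y)-f(x',y))^2\,dy$. Log-convexity gives $M_iM_j\le M_{i+j}$. By the Leibniz rule, $D$ therefore satisfies the derivative bounds in the first result on $(-2,2)^{2s_k}$. Its zero set in $\tX_k^2$ is $\tZ_k$, and the distance to this set is continuous and definable. Hence $\dist(\cdot,\tZ_k)^N\le CD\le C'\rho_k^2$. As $\rho_k$ is bounded, we may decrease the exponent $2/N$ so that it is at most one.
\end{proof}

Let $y_j\in\tX_{-k}$ be the latent vectors of column $j$ of $\Theta_k$. For $w\in\R^{d^{m-1}}$, put
\[
g_w(x)=\sum_jw_jf(x,y_j),\qquad\text{so that}\qquad(\Theta_kw)_i=g_w(a_i^{(k)}).
\]

\begin{lem}[Consequences of smoothness]\label{lem:smooth}
Let $f$ be smooth and fix $\delta>0$.
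\begin{enumerate}
\item[(i)] The matrix $\Theta_k$ is within Frobenius distance $d^{-m}$ of a matrix of rank at most $d^\delta$.
\item[(ii)] For a $\beta$-spread design and $S=[d]$,
\begin{equation}\label{eq:norming}
\|g_w\|_\infty+\Lip(g_w)\le d^{\delta-1/2}\|(\Theta_kw)_S\|+d^{-2m}\|w\|\quad\text{for all }w,
\end{equation}
where the left side is computed on $\tX_k$. With high probability, \eqref{eq:norming} also holds for $S=S_1$ and $S=S_2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Divide $\tX_k$ into $O(d^{\delta/2})$ cubes of side at most $d^{-\delta/(2s_k)}$. On each cube, replace $f$ by its Taylor polynomial in $x$ of degree $N-1$. The resulting matrix has rank at most $C_Nd^{\delta/2}$ and entrywise error at most $C_Nd^{-N\delta/(2s_k)}$. Take $N$ large.

(ii) By homogeneity, assume $\|w\|_1=1$, so that $\|w\|\ge d^{-m/2}$. Then $g=g_w$ has $\|g\|_{C^N}\le C_N$ for every $N$. The Landau--Kolmogorov inequality $\Lip(g)\le C\|g\|_\infty^{1-1/N}\|g\|_{C^N}^{1/N}$ gives
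\[
\Lip(g)\le C_\eta\|g\|_\infty^{1-\eta}\quad\text{for every }\eta\in(0,1/4].
\]
If $\|g\|_\infty\le d^{-6m}$, the left side of \eqref{eq:norming} is at most $d^{-3m}$, which suffices.

Otherwise $\Lip(g)\le C_\eta d^{6m\eta}\|g\|_\infty$. Put $t=d^{-7m\eta}$, with $7m\eta\beta\le1/2$. Then $|g|\ge\|g\|_\infty/2$ within distance $2t$ of a maximizer of $|g|$. Fix a $t$-net of $\tX_k$ of polynomial size. Each ball of radius $t$ about a net point contains at least $t^\beta d\ge\sqrt d$ design points. By Hoeffding's inequality, with high probability each of $S_1,S_2$ receives at least a third of the points in every such ball. This event does not depend on $w$. One of the balls lies within distance $2t$ of the maximizer, so
\[
\|(\Theta_kw)_S\|\ge\tfrac12(t^\beta d/3)^{1/2}\|g\|_\infty.
\]
The left side of \eqref{eq:norming} is thus at most $Cd^{6m\eta+7m\eta\beta/2-1/2}\|(\Theta_kw)_S\|$. Take $\eta$ small.
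\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:see}]
Assume $c\le1$ and write $a_i=a_i^{(k)}$. Draw $i$ uniformly from $[d]$, and then $i'$ uniformly from the cell of $i$. Every $v\in\R^d$ satisfies
\begin{equation}\label{eq:pair}
\|(I-P)v\|^2=\tfrac d2\,\E(v_i-v_{i'})^2.
\end{equation}
Let $D_{ii'}=d^{-(m-1)}\sum_j(f(a_i,y_j)-f(a_{i'},y_j))^2$. Applying \eqref{eq:pair} to the columns of $\Theta_k$ gives $\E D_{ii'}\le2d^{-c}$.

The function $y\mapsto|f(a_i,y)-f(a_{i'},y)|$ is at least $\rho_k(a_i,a_{i'})-Ct$ within distance $t$ of its maximizer. For $t=d^{-c/(\beta m)}$, this neighborhood contains a fraction at least $t^{\beta(m-1)}$ of the $y_j$. Hence
\[
\rho_k(a_i,a_{i'})\le Ct+t^{-\beta(m-1)/2}D_{ii'}^{1/2},\qquad \E\rho_k(a_i,a_{i'})^2\le C(t^2+d^{-c/m}).
\]
By \eqref{eq:tame} and Jensen's inequality, there is a $\delta>0$ such that $\E\dist((a_i,a_{i'}),\tZ_k)^2\le d^{-4\delta}$.

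Every $g_w$ takes equal values at twins. Therefore
\[
|g_w(a_i)-g_w(a_{i'})|\le2\Lip(g_w)\dist\big((a_i,a_{i'}),\tZ_k\big).
\]
Now \eqref{eq:pair} and \eqref{eq:norming} give
\[
\|(I-P)\Theta_kw\|\le\sqrt2\,d^{1/2-2\delta}\Lip(g_w)\le\sqrt2\,d^{-\delta}\|\Theta_kw\|+d^{-m}\|w\|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}

\begin{proof}
Let $r=\lceil d^{\varepsilon/(2m)}\rceil$. Project $\Theta$ onto its top $r$ singular vectors in every mode, and call the result $\Theta'$. Lemma~\ref{lem:smooth}(i) gives $\|\Theta-\Theta'\|_F\le md^{-m}$. The least-square estimator satisfies $\|\hat\Theta-\Theta'\|_F^2\le2\langle\hat\Theta-\Theta',\tY-\Theta'\rangle$, and $\hat\Theta-\Theta'$ has rank at most $2r$ in each mode. By Lemma~\ref{lem:noise}(i), $\|\hat\Theta-\Theta\|_F^2\le C\sigma^2r^{m-1}d$ with high probability. Since $\|\hat\Theta\|_F\le2\|\tY\|_F$, the Cauchy--Schwarz inequality shows that the exceptional event adds $o(1)$ to the risk.

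For the lower bound, let $f=1/2+x/4$, where $x$ is the first coordinate in mode one. The $d$ slices of this mode are independent. Each consists of $n=d^{m-1}$ observations with a common mean that is uniform on $[1/4,3/4]$. Two means at distance at most $c\min(\sigma/\sqrt n,1)$ give laws within total variation $1/2$. Pair the points of $[1/4,3/4]$ at a distance of this order, and average Le Cam's two-point bound over the pairs. The Bayes risk of each entry is at least $c'\min(\sigma^2/n,1)$. Sum over the $d^m$ entries.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Label the modes so that $M^{(1)},\dots,M^{(q)}$ are not quasi-analytic. We first construct the bumps and then give the reduction.

\begin{lem}[Nearly disjoint bumps at all scales]\label{lem:bumps}
Let $q\ge1$. There are integers $8\le t_1<t_2<\cdots$ with $t_{j+1}/t_j\to1$, numbers $\eta_j\downarrow0$ with $t_j^{-1}\log\eta_j\to-\infty$, disjoint intervals $J_j\subset(0,1]$, and smooth functions $\psi_j:\R\to[0,1]$ that vanish on $(-\infty,0]$, such that:
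\begin{enumerate}
\item[(i)] $\|\psi_j^{(n)}\|_\infty\le e^{2t_j}M_n^{(k)}$ for all $n\ge0$ and $k\le q$;
\item[(ii)] $\psi_j\ge1/2$ on a subinterval of $J_j$ of length at least $c/t_j$;
\item[(iii)] $\psi_j\le\eta_j$ outside $J_j$, and $\psi_i\le\eta_j$ on $J_j$ for every $i\ne j$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Scales.} Let $v_n=\max_{k\le q}M^{(k)}_{n-1}/M^{(k)}_n$. This sequence is summable, and $nv_n$ is nonincreasing by regularity. Put $b_n=n^{-2}\sum_{i\le n}iv_i$. Then
\begin{equation}\label{eq:b}
b_n\ge v_n,\qquad nb_n\text{ is nonincreasing},\qquad n^2b_n\text{ is nondecreasing},\qquad\sum_nb_n\le2\sum_nv_n.
\end{equation}
By Cauchy condensation, $\sum_l2^lb_{2^l}<\infty$. Choose nondecreasing powers of two $K_l\le2^l$ that tend to infinity so slowly that $\sum_lK_l^22^lb_{2^l}<\infty$. List the integers
\[
2^l(1+h/K_l),\qquad l\ge l_0,\quad0\le h<K_l,
\]
in increasing order as $t_1,t_2,\dots$. Then $t_{j+1}/t_j\to1$. Let $L_j=K_l$ when $2^l\le t_j<2^{l+1}$, and define
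\[
w_j=t_jb_{t_j},\qquad\varrho_j=7L_jw_j,\qquad\eta_j=e^{-10L_jt_j},\qquad z_j=\sum_{n>t_j}b_n+2\varrho_j+4\sum_{i>j}\varrho_i.
\]
We have $\sum_j\varrho_j\le7\sum_{l\ge l_0}K_l^22^lb_{2^l}$. For large $l_0\ge3$, the intervals $J_j=[z_j-\varrho_j,z_j+\varrho_j]$ therefore lie in $(0,1]$. They are disjoint because
\begin{equation}\label{eq:centers}
z_i-z_j\ge\sum_{t_i<n\le t_j}b_n+2\varrho_i+2\varrho_j\quad\text{for }i<j.
\end{equation}

\emph{Bumps.} Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$, and put
\[
X_j=\sum_{n\ge1}b_{\max(n,t_j)}U_n,\qquad\psi_j(x)=\Prob(|x-z_j-X_j|\le w_j).
\]
The convolution of a bounded function $g$ with the uniform density on $[-b,b]$ has derivative at most $\|g\|_\infty/b$ in absolute value. Assigning one derivative to each of the first $n$ factors shows that $\psi_j$ is smooth and that
\[
\|\psi_j^{(n)}\|_\infty\le\prod_{i\le n}b_{\max(i,t_j)}^{-1}\le\prod_{i\le t_j}(t_j/i)^2\prod_{i\le n}b_i^{-1}\le e^{2t_j}M_n^{(k)}.
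\]
Here we used \eqref{eq:b} and $t^t/t!\le e^t$. This proves (i).

By \eqref{eq:b}, $\sum_{n>t}b_n^2\le tb_t^2$. Hence $\operatorname{Var}X_j\le2w_j^2/(3t_j)$, and Chebyshev's inequality gives $\psi_j(x)\ge1/2$ for $|x-z_j|\le w_j/2$. Since $w_j\ge b_1/t_j$, this proves (ii).

\emph{Tails.} Let $i\le j$. As in \cite{MS}, bound the first $t_j$ terms of $X_i$ deterministically and apply Hoeffding's inequality to the rest. This gives
\begin{equation}\label{eq:tail}
\Prob\Big(|X_i|>w_i+\sum_{t_i<n\le t_j}b_n+5L_jw_j\Big)\le2e^{-25L_j^2t_j/2}\le\eta_j.
\end{equation}
Since $\varrho_j\ge2w_j+5L_jw_j$, the case $i=j$ gives $\psi_j\le\eta_j$ outside $J_j$. In particular, $\psi_i\le\eta_i\le\eta_j$ on $J_j$ when $i>j$. When $i<j$, \eqref{eq:centers} and \eqref{eq:tail} give $\psi_i(x)\le\eta_j$ for all $x\le z_j+\varrho_j$. This proves (iii). Letting $j\to\infty$ shows that $\psi_i$ vanishes on $(-\infty,0]$.
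\end{proof}

\begin{lem}[Hidden signs on an isolated interval]\label{lem:reduction}
Assume Conjecture~\ref{conj}. Fix $3\le p\le m$ and $c,\delta>0$. Let an interval $J\subset[0,1]$, a function $\psi:J\to[0,1]$, a number $\lambda>0$ and a function $h:[-1,1]^p\to\R$ depend on $d$, and be computable in polynomial time with advice. Suppose that $\lambda^2\le\sigma^2d^{p/2-m-c}$, that $\psi\ge1/4$ on a set of length $d^{-o(1)}$, and that
\[
h(x)=\begin{cases}\frac12+\lambda\prod_{k\le p}\sign(x_k)\psi(|x_k|),&\text{if all }|x_k|\text{ lie in }J,\\[2pt]\frac12,&\text{if some but not all }|x_k|\text{ lie in }J.\end{cases}
\]
Generate $\Theta$ under the uniform design by applying $h$ to the first coordinates in modes $1,\dots,p$. In the Gaussian model, and in the Bernoulli model if $1/4\le h\le3/4$, every polynomial-time estimator satisfies
\[
\limsup_{d\to\infty}\Prob\big(\|\hat\Theta-\Theta\|_F^2\le\lambda^2d^{m-\delta}\big)\le1/2.
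\]
\end{lem}

\begin{proof}
\emph{Step 1: a spiked tensor with random signs.} This step follows \cite{MW,BB}. Let $\gamma=\min(c,1)/(2p)$, and let $\ell$ be the power of two in $[d^{1/2+\gamma},2d^{1/2+\gamma})$. Take a partite HPC instance with $\tau=p\lceil d/\ell\rceil$ groups of size $\ell$. The number of vertices is of order $d$, and $\tau=O(d^{1/2-\gamma})$, so Conjecture~\ref{conj} applies. Assign $\tau/p$ groups to each of $p$ modes, and form the order-$p$ adjacency tensor between these modes.

Let $\mu=1/\log d$, and let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $N(\mu,1)$ conditioned on $(-\infty,1/(3\mu)]$. Then $\varphi_1\le2\varphi$. Replace each entry $1$ by a draw from $\varphi_1$ and each entry $0$ by a draw from $2\varphi-\varphi_1$. A fair bit becomes exactly $N(0,1)$. A clique entry becomes $N(\mu,1)$ up to total variation $d^{-\omega(1)}$.

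In each mode, apply a normalized $\ell\times\ell$ Hadamard matrix within every group. Then multiply the coordinates by independent fair signs and keep the first $d$ of them. The clique indicator has exactly one nonzero entry per group, so it becomes $\ell^{-1/2}$ times a uniform sign vector $\xi^{(k)}$. Finally, add and subtract an independent standard Gaussian tensor and divide by $\sqrt2$. We obtain two tensors $\tW,\tW'$. Under $H_0$ they are independent and standard Gaussian. Under $H_1$, up to total variation $o(1)$, they have independent standard Gaussian noise and the common mean
\[
\nu\,\xi^{(1)}\otimes\cdots\otimes\xi^{(p)},\qquad\nu=\mu\ell^{-p/2}/\sqrt2=d^{-p/4-p\gamma/2-o(1)}.
\]

\emph{Step 2: the latent variables.} Draw independent uniform $u_i^{(k)}\in[0,1]$. Define the first coordinate of $a_i^{(k)}$ to be $\xi_i^{(k)}u_i^{(k)}$ if $u_i^{(k)}\in J$, and a fresh fair sign times $u_i^{(k)}$ otherwise. These coordinates have the law of the uniform design.

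For $\mathbf i\in[d]^p$, the $n=d^{m-p}$ entries of $\Theta$ whose first $p$ indices are $\mathbf i$ share one value. The reduction knows this value, and samples the data directly, unless $u_{i_k}^{(k)}\in J$ for all $k$. Call such an index $\mathbf i$ \emph{hidden}. At a hidden index, the value is $1/2+\theta_{\mathbf i}\xi_{\mathbf i}$, where
\[
\theta_{\mathbf i}=\lambda\prod_k\psi(u_{i_k}^{(k)})\in[0,\lambda]\ \text{ is known},\qquad\xi_{\mathbf i}=\prod_k\xi_{i_k}^{(k)}\ \text{ is unknown}.
\]

\emph{Step 3: the data at a hidden index.} Let $p_\pm$ be the joint density or mass function of $n$ observations with mean $1/2\pm\theta_{\mathbf i}$. Put $\bar p=(p_++p_-)/2$ and $\chi=(p_+-p_-)/(p_++p_-)$, so that $p_\pm=\bar p(1\pm\chi)$. The reflection $y\mapsto\mathbf1-y$ preserves $\bar p$ and changes the sign of $\chi$.

The bit $s=\sign\tW_{\mathbf i}$ has mean $\nu'\xi_{\mathbf i}$, where $\nu'=\Prob(|N(0,1)|\le\nu)\asymp\nu$. Let $\tilde\chi$ be $\chi/\nu'$ clipped to $[-1,1]$. Draw $y$ from $\bar p$, keep it with probability $(1+s\tilde\chi(y))/2$, and otherwise reflect it. Given $s$, the output has density $\bar p(1+s\tilde\chi)$. Averaging over $s$ gives $\bar p(1+\xi_{\mathbf i}\nu'\tilde\chi)$, which is the required density wherever $|\chi|\le\nu'$.

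In both models,
\[
|\chi(y)|\le\tfrac12\Big|\log\frac{p_+(y)}{p_-(y)}\Big|\le\frac{C\lambda}{\sigma^2}\Big|\sum_{e\le n}(y_e-\tfrac12)\Big|.
\]
We have $\lambda\sqrt n/\sigma\le d^{-p/4-c/2}$. A sub-Gaussian tail bound under $p_\pm$ therefore gives $|\chi|\le Cd^{-p/4-c/2}\log d\le\nu'$, except with probability $d^{-\omega(1)}$. Carry out this step independently at every hidden index. Under $H_1$, the resulting $(\Theta,\tY,\tW')$ is within total variation $o(1)$ of a triple in which $(\Theta,\tY)$ follows the stated model and the noise of $\tW'$ is independent of everything else.

\emph{Step 4: the test.} Run the estimator on $\tY$. For hidden $\mathbf i$, let $\hat\Delta_{\mathbf i}$ be the mean of the corresponding $n$ entries of $\hat\Theta$, minus $1/2$, and let $\Delta_{\mathbf i}=\theta_{\mathbf i}\xi_{\mathbf i}$. Reject $H_0$ if $\hat\Delta\ne0$ and
\[
Q=\frac1{\lambda\|\hat\Delta\|}\sum_{\mathbf i\text{ hidden}}\hat\Delta_{\mathbf i}\theta_{\mathbf i}\tW'_{\mathbf i}>\log d.
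\]
Given everything except the noise of $\tW'$, the statistic $Q$ is Gaussian with variance at most one. Under $H_0$ its mean is zero, so the type I error tends to zero.

Under $H_1$, the assumption on $\psi$ and a Chernoff bound give $\|\Delta\|^2\ge\lambda^2d^{p-o(1)}$ with probability tending to one. If also $\|\hat\Theta-\Theta\|_F^2\le\lambda^2d^{m-\delta}$, then $\|\hat\Delta-\Delta\|^2\le\lambda^2d^{p-\delta}\le\|\Delta\|^2/4$. The conditional mean of $Q$ is then
\[
\frac{\nu\langle\hat\Delta,\Delta\rangle}{\lambda\|\hat\Delta\|}\ge\frac{\nu\|\Delta\|}{2\lambda}\ge d^{p/4-p\gamma/2-o(1)}\ge d^{1/4}.
\]
The sum of the two errors is thus at most $\Prob(\|\hat\Theta-\Theta\|_F^2>\lambda^2d^{m-\delta})+o(1)$. Conjecture~\ref{conj} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\varepsilon<1$. In this proof, $x_k$ denotes the first coordinate in mode $k$.

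(i) With the objects of Lemma~\ref{lem:bumps}, put $\lambda_j=e^{-3mt_j}$ and
\begin{equation}\label{eq:fstar}
f_*=\frac12+\sum_{j\ge1}\lambda_j\prod_{k\le q}\sign(x_k)\psi_j(|x_k|).
\end{equation}
The function $\sign(x)\psi_j(|x|)=\psi_j(x)-\psi_j(-x)$ is smooth and satisfies the bounds of Lemma~\ref{lem:bumps}(i). Since $\sum_j\lambda_je^{2mt_j}\le1/4$, the series may be differentiated termwise, \eqref{eq:class} holds with $A=1$, and $1/4\le f_*\le3/4$.

Given $d$, let $j$ be the first index with $\lambda_j^2\le\sigma^2d^{q/2-m-\varepsilon/2}$. The right side is a fixed negative power of $d$, because $\alpha<m/2$. Since $t_{j+1}/t_j\to1$, we obtain
\[
\lambda_j^2=\sigma^2d^{q/2-m-\varepsilon/2-o(1)},\qquad t_j\asymp\log d,\qquad\eta_j=d^{-\omega(1)}.
\]
Define $h$ by the formula in Lemma~\ref{lem:reduction}, with $(p,J,\psi,\lambda)=(q,J_j,\psi_j,\lambda_j)$, and set $h=f_*$ where no $|x_k|$ lies in $J_j$. Lemma~\ref{lem:bumps}(iii) gives $\|h-f_*\|_\infty\le\eta_j$.

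The Lipschitz constants of $\psi_j$ and $f_*$ are polynomial in $d$. We may therefore replace them in the definition of $h$ by tables of polynomial size, supplied as advice, while keeping $\|h-f_*\|_\infty\le d^{-m}$. The tensors generated by $h$ and $f_*$ then differ by at most $d^{-m/2}$ in Frobenius norm. By Pinsker's inequality, the corresponding data laws differ by $o(1)$ in total variation in both models.

Apply Lemma~\ref{lem:reduction} with $c=\varepsilon/2$ and $\delta=\varepsilon/4$. Its condition on $\psi$ follows from Lemma~\ref{lem:bumps}(ii). Under $f_*$, the squared error is therefore at least $\sigma^2d^{q/2-3\varepsilon/4-o(1)}$ with probability at least $1/2-o(1)$. This proves (i).

(ii) Take $f=1/2+x_1\cdots x_m$. Apply Lemma~\ref{lem:reduction} with $p=m$, $J=[0,1]$, $\psi(u)=u$, $\lambda=1$, $c=\alpha-m/2$ and $\delta=\varepsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

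For $T\subset[m]$, write $\kappa_T=\max\{1,(m-|T|)/2\}$. The next lemma needs neither tameness nor a singular value gap.

\begin{lem}[Spectral estimation after averaging]\label{lem:split}
Let $f$ be smooth, let the design be $\beta$-spread, and take $r$ as in Theorem~\ref{thm:upper}. Fix $\delta>0$. With high probability, the following holds for all $T\subset[m]$, all $k\notin T$ and all averaging projections $(P_l)_{l\in T}$ of rank at most $r$. If $R=\Split_k(\tY\times_TP)$, then
\[
\|\Theta\times_TP\times_k(I-R)\|_F^2\le C\sigma^2r^md^{\kappa_T+2\delta}\log d.
\]
\end{lem}

\begin{proof}
The mode-$k$ unfolding of $\tY\times_TP$ is $Y_kB$, where $B$ is an orthogonal projection of rank at most $r^{m-1}d^{m-1-|T|}$. Let the columns of $V$ be the top $r$ right singular vectors of $\Theta_kB$, omitting those with singular value zero. Then $B'=B-VV^\top$ is an orthogonal projection, and Lemma~\ref{lem:smooth}(i) gives $\|\Theta_kB'\|_F\le d^{-m}$.

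As $T$, $k$ and the partitions vary, the projections $B'$ and $VV^\top$ range over at most $d^{2md}$ matrices, none of which depends on the noise. Let $\Lambda=C\sigma^2r^{(m-1)/2}d^{\kappa_T}\log d\ge1$. By Lemma~\ref{lem:noise}, with high probability all these choices satisfy
\[
\|E_kV\|\le\sqrt\Lambda,\qquad\|(Y_k)_{S_1}B'(Y_k)_{S_2}^\top\|\le\Lambda.
\]
In the second bound, the terms involving $\Theta_kB'$ contribute at most $2d^{-m}\|\tE\|_F+d^{-2m}$.

Put $N_b=(Y_k)_{S_b}V$ and $X_b=(\Theta_k)_{S_b}V$ for $b=1,2$, so that $\|N_b-X_b\|\le\sqrt\Lambda$. The block that defines $R$ is
\[
H=N_1N_2^\top+(Y_k)_{S_1}B'(Y_k)_{S_2}^\top.
\]
Its $(r+1)$-th singular value is at most $\Lambda$. Let $u\in\R^{S_1}$ be a unit vector orthogonal to its top $r$ left singular vectors, and put $z=N_1^\top u$. Then $\|N_2z\|\le\|H^\top u\|+\Lambda\le2\Lambda$.

Apply \eqref{eq:norming} with $S=S_2$ and $w=Vz$. This transfers the bound from one half of the rows to the other:
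\[
\|X_1z\|\le\sqrt d\,\|g_{Vz}\|_\infty\le d^\delta\|X_2z\|+\|z\|\le d^\delta\big(2\Lambda+\sqrt\Lambda\|z\|\big)+\|z\|.
\]
Consequently
\[
\|z\|^2=u^\top N_1z\le\|X_1z\|+\sqrt\Lambda\|z\|\le2d^\delta\Lambda+3d^\delta\sqrt\Lambda\|z\|.
\]
Thus $\|z\|\le4d^\delta\sqrt\Lambda$ and $\|X_1^\top u\|\le5d^\delta\sqrt\Lambda$. The same argument applies with the two halves exchanged. Since $V$ has at most $r$ columns, $\|(I-R)\Theta_kV\|_F^2\le50rd^{2\delta}\Lambda$. Adding $\|\Theta_kB'\|_F^2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the events of Lemma~\ref{lem:noise}(i) and of Lemma~\ref{lem:split} with $\delta=\varepsilon/8$. Both are uniform over projections, so they apply to the projections chosen by the algorithm. Note that $r^{m^2}\le Cd^{\varepsilon/2}$. We repeatedly use the telescoping bound
\begin{equation}\label{eq:tele}
\|\tB-\tB\times_SA\|_F\le\sum_{l\in S}\|\tB\times_l(I-A_l)\|_F\quad\text{for orthogonal projections }A_l.
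\end{equation}

\emph{The pilot estimate and the clusters.} By \eqref{eq:tele}, Lemma~\ref{lem:split} with $T=\emptyset$ and Lemma~\ref{lem:noise}(i),
\[
\|\tilde\Theta-\Theta\|_F^2\le\sigma^2d^{m/2+\varepsilon}\le d^{m-c}.
\]
Divide $\tX_k$ into at most $r$ cubes of side $O(r^{-1/s_k})$, and let $P_k^*$ be the induced averaging projection. Since $f$ is Lipschitz, $\|(I-P_k^*)\Theta_k\|_F^2\le Cd^mr^{-2/s_k}$. The $k$-means guarantee is $\|(I-P_k)\tilde\Theta_k\|_F\le C\|(I-P_k^*)\tilde\Theta_k\|_F$. The triangle inequality now gives $\|(I-P_k)\Theta_k\|_F^2\le d^{m-c'}$ for some $c'>0$. Hence Theorem~\ref{thm:see} applies to $P_k$ in every tame mode.

\emph{Undoing the averaging.} Let $T$ be a set of $m-q$ tame modes, and let $l\in T$. Suppose that $\tB$ is obtained from $\Theta$ by applying orthogonal projections in modes other than $l$. Each of its $d^{m-1}$ mode-$l$ fibers has the form $\Theta_lw$ with $\|w\|\le1$. Theorem~\ref{thm:see} gives $\|\tB\times_l(I-P_l)\|_F\le\frac12\|\tB\|_F+\frac12$, and so $\|\tB\|_F+1\le2(\|\tB\times_lP_l\|_F+1)$. Iterating over $l$, we obtain, for every mode $k$ and every orthogonal projection $A$,
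\begin{equation}\label{eq:undo}
\|\Theta\times_kA\|_F\le2^m\big(\|\Theta\times_kA\times_{T\setminus\{k\}}P\|_F+1\big).
\end{equation}
Write $R=R^{(T)}$ and $\zeta^2=\sigma^2d^{\kappa_T+3\varepsilon/4}\log d$. Lemma~\ref{lem:split} and \eqref{eq:undo} yield
\begin{equation}\label{eq:wild}
\|\Theta\times_l(I-R_l)\|_F\le C\zeta\quad\text{for }l\notin T.
\end{equation}

\emph{The final projection.} Fix $k$ and put $A=I-\Pi_k$. By construction, $\tY\times_kA\times_{[m]\setminus\{k\}}R=0$. Each $R_l$ has rank at most $2r$, so Lemma~\ref{lem:noise}(i) gives
\[
\|\Theta\times_kA\times_{[m]\setminus\{k\}}R\|_F\le\|\tE\times_{[m]\setminus\{k\}}R\|_F\le C\zeta.
\]
By \eqref{eq:tele} and \eqref{eq:wild}, removing the projections $R_l$ with $l\notin T$ changes the left side by at most $C\zeta$. The remaining projections are the $P_l$ with $l\in T\setminus\{k\}$. Hence \eqref{eq:undo} gives $\|\Theta\times_k(I-\Pi_k)\|_F\le C\zeta$.

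Each $\Pi_k$ has rank at most $2^m(2r)^{m-1}$. Using \eqref{eq:tele} and Lemma~\ref{lem:noise}(i) once more,
\[
\|\hat\Theta^{\rm CSE}-\Theta\|_F\le\sum_k\|\Theta\times_k(I-\Pi_k)\|_F+\|\tE\times_{[m]}\Pi\|_F\le C\zeta.
\]
Since $\kappa_T=\max(1,q/2)$, this proves the high probability bound. The risk bound follows from Lemma~\ref{lem:spread} and the Cauchy--Schwarz inequality, because $\|\hat\Theta^{\rm CSE}\|_F\le\|\tY\|_F$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every class $\tF$ contains the polynomials, and the zero estimator has risk $O(d^m)$. Theorem~\ref{thm:stat} therefore gives $e_{\rm stat}$, and Theorem~\ref{thm:lower}(ii) gives $e_{\rm comp}$ for $\alpha>m/2$. For $\alpha<m/2$, the upper bound on $e_{\rm comp}$ follows from Proposition~\ref{prop:tame} and Theorem~\ref{thm:upper}. The lower bound follows from Theorem~\ref{thm:stat} if $q\le2$, and from Theorem~\ref{thm:lower}(i) if $q\ge3$.
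\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Assume $\varepsilon<1$. Choose $m$ disjoint random vertex sets of size $d=\lfloor n/m\rfloor$. The $m$-sets with one vertex in each of them form an instance of the Bernoulli model with uniform design. Apply Theorem~\ref{thm:upper} with $\varepsilon/2$, and repeat for $\lceil\log^2n\rceil$ independent choices. Each choice covers a given $m$-set with probability bounded below, so all $m$-sets are covered with probability tending to one. Use the first available estimate for each. The total squared error is at most $\lceil\log^2n\rceil d^{1+\varepsilon/2}$.
\end{proof}

\section{Discussion}\label{sec:disc}

Under Conjecture~\ref{conj}, the polynomial-time exponent for fixed latent functions with uniform latent vectors depends on the smoothness classes only through the number of modes that are not quasi-analytic. Several questions remain.

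\textbf{Other latent distributions.} Lemma~\ref{lem:smooth}(ii) uses the fact that the design fills the cube. We do not prove Theorem~\ref{thm:upper} for an arbitrary fixed latent distribution, which may concentrate near the singularities of $f$.

\textbf{Individual functions.} Theorem~\ref{thm:main} concerns the hardest function in a class. For a single function, having at least $m-2$ tame modes is sufficient for the gap to vanish when $\alpha<m/2$. We do not claim that it is necessary. The dimension at which the improved rate begins depends on the constants in \eqref{eq:tame}, and the minimax bound of \cite{LW} indicates that no uniform choice should be expected.

\textbf{Noise models and the hardness assumption.} The critical level $\alpha=m/2$ is not covered. Sub-Gaussian bounds also do not give sharp rates for sparse hypergraphs. Our reduction needs exactly one clique vertex in each group, because this is what produces bounded latent variables. Deriving Theorem~\ref{thm:lower} from the non-partite conjecture used in \cite{LW} is left open.

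\begin{thebibliography}{99}\small
\bibitem{AGK} A. Antos, L. Gy\"orfi and M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. \emph{J. Statist. Plann. Inference} 83, 2000.
\bibitem{Bala} K. Balasubramanian. Nonparametric modeling of higher-order interactions via hypergraphons. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{BM} E. Bierstone and P. Milman. Resolution of singularities in Denjoy--Carleman classes. \emph{Selecta Math.} 10, 2004.
\bibitem{BB} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{CXCF} E. Chen, D. Xia, C. Cai and J. Fan. Semi-parametric tensor factor analysis by iteratively projected singular value decomposition. \emph{J. R. Stat. Soc. B} 86, 2024.
\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
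\bibitem{Feng} Y. Feng. Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243, 2023.
\bibitem{FS} D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.
\bibitem{HLWZ} R. Han, Y. Luo, M. Wang and A. Zhang. Exact clustering in tensor block model: statistical optimality and computational limit. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{JV} K. Jain and V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM} 48, 2001.
\bibitem{Kumar} S. Kumar, X. Luo, H. Xu, C. M. Madrid Padilla, O. H. Madrid Padilla and D. Wang. Optimal bias-variance tradeoff in matrix and tensor estimation. arXiv:2509.17382, 2025.
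\bibitem{LW21} C. Lee and M. Wang. Smooth tensor estimation with unknown permutations. arXiv:2111.04681, 2021.
\bibitem{LW} C. Lee and M. Wang. Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043, 2023.
\bibitem{LZ} Y. Luo and A. Zhang. Tensor clustering with planted structures: statistical optimality and computational limits. \emph{Ann. Statist.} 50, 2022.
\bibitem{MW} Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43, 2015.
\bibitem{MR} A. Montanari and E. Richard. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.
\bibitem{MS} S. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109, 1990.
\bibitem{RSW} J.-P. Rolin, P. Speissegger and A. Wilkie. Quasianalytic Denjoy--Carleman classes and o-minimality. \emph{J. Amer. Math. Soc.} 16, 2003.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
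\bibitem{UT} M. Udell and A. Townsend. Why are big data matrices approximately low rank? \emph{SIAM J. Math. Data Sci.} 1, 2019.
\bibitem{Xu} J. Xu. Rates of convergence of spectral methods for graphon estimation. \emph{ICML}, 2018.
\bibitem{ZCW} A. Zhang, T. Cai and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.} 50, 2022.
\bibitem{ZX} A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem{ZC} Y. Zhou and Y. Chen. Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. arXiv:2303.06198, 2023.
\end{thebibliography}

\appendix
\section{Technical lemmas}

\begin{lem}[Noise bounds]\label{lem:noise}
The following hold with high probability for every mode $k$.
\begin{enumerate}
\item[(i)] For all $\bar r$ and all orthogonal projections $A_l$ of rank at most $\bar r$,
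\[
\|\tE\times_{[m]\setminus\{k\}}A\|_F^2\le C\sigma^2\bar r^{m-1}d.
\]
In particular, $\|\tE\|_F^2\le C\sigma^2d^m$.
\item[(ii)] Fix $S_1,S_2$ and a family of at most $d^{2md}$ orthogonal projections of $\R^{d^{m-1}}$. Every $B$ in the family satisfies
\[
\|(E_k)_{S_1}B(E_k)_{S_2}^\top\|\le C\sigma^2\big(\sqrt{d\rank B}+d\big)\log d.
\]
If $\rank B\le d$, it also satisfies $\|E_kB\|^2\le C\sigma^2d\log d$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For unit vectors $u_l$, the variable $\langle\tE,u_1\otimes\cdots\otimes u_m\rangle$ is sub-Gaussian with parameter $\sigma$. A union bound over $1/(2m)$-nets of the $m$ spheres shows that its supremum is at most $C\sigma\sqrt d$, with probability at least $1-e^{-d}$. Each contraction of $\tE$ with $m-1$ unit vectors then has norm at most $C\sigma\sqrt d$. Sum the squares over orthonormal bases of the ranges of the $A_l$.

(ii) For unit vectors $u,v$, put $\zeta_1=(E_k)_{S_1}^\top u$ and $\zeta_2=(E_k)_{S_2}^\top v$. All coordinates of $(\zeta_1,\zeta_2)$ are independent, centered and sub-Gaussian with parameter $\sigma$. The Hanson--Wright inequality \cite{RV} gives
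\[
\Prob\big(|\zeta_1^\top B\zeta_2|>C\sigma^2(\sqrt{t\rank B}+t)\big)\le2e^{-t}.
\]
Take $t=3md\log d$, and apply a union bound over the family and over $1/4$-nets for $u$ and $v$. For the last claim, apply the same union bound to the sub-Gaussian variable $u^\top E_kv$, with $v$ in the unit sphere of the range of $B$.
\end{proof}

\begin{lem}[Random designs are spread]\label{lem:spread}
If the latent vectors of each mode are i.i.d.\ with a fixed density bounded below on the cube, then for some $\beta$ the design is $\beta$-spread with high probability.
\end{lem}

\begin{proof}
Take $\beta\ge2\max_ks_k$. Each dyadic subcube of side at least $d^{-1/\beta}/4$ has expected count at least $c\sqrt d$. By a Chernoff bound, with high probability all of these subcubes receive at least half of their expected counts. A ball of radius $t\le1/2$ centered in $\tX_k$ contains a dyadic subcube of $\tX_k$ of side at least $t/4$. For $t\ge d^{-1/\beta}$, it therefore contains at least $c't^{s_k}d$ points, where $c'$ does not depend on $\beta$. For large $\beta$, this is at least $t^\beta d$.
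\end{proof}

\end{document}
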